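\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Hb}{\mathcal{H}_b}
\newcommand{\Zb}{\mathcal{Z}_b}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Bhattacharyya Bounds on the Capacity of Binary-Input Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kesal showed that the capacity of a binary-input discrete memoryless channel, symmetric or not, lies between the capacities of the binary erasure channel and the binary symmetric channel with the same Bhattacharyya parameter. We give a short, self-contained proof of both bounds from one identity and the sign of one first derivative. It needs no second derivative, no Jensen inequality and no maximization over the input distribution.
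\end{abstract}

\noindent\textbf{Keywords:} Binary-input channels, capacity, Bhattacharyya parameter, polar codes.

\section{Introduction}

Ar{\i}kan's analysis of polar codes \cite{arikan} compares the symmetric capacity $I(W)$ of a binary-input channel $W$ with its Bhattacharyya parameter $Z(W)$ through
\[
\log_2\frac{2}{1+Z(W)}\le I(W)\le\sqrt{1-Z^2(W)}.
\]
For symmetric channels, where $I(W)$ equals the capacity $C(W)$, Guill\'en i F\`abregas, Land and Martinez \cite{fabregas} found the sharp bounds
\begin{equation}\label{eq:main}
1-Z(W)\le C(W)\le 1-\Hb\left(\frac{1-\sqrt{1-Z^2(W)}}{2}\right),
\end{equation}
where $\Hb$ is the binary entropy in bits. Kesal \cite{kesal} proved \eqref{eq:main} for every binary-input discrete memoryless channel. This is the theorem we reprove.

Kesal's proof is built around $F(z)=\Hb\bigl((1-\sqrt{1-z^2})/2\bigr)$ and contains three separate calculus arguments. The first gives $\Hb(p)\le2\sqrt{p(1-p)}$, an inequality due to Lin \cite{lin}. The second gives the convexity of $F$, after which Jensen's inequality bounds the mutual information at each input distribution. The third shows that this bound is largest at the uniform input. The same function of the input distribution is analyzed by Shor \cite[Appendix~B]{shor} in a quantum setting.

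The shortest earlier route that we know of combines two other papers. Jayram and Ar{\i}kan \cite{jayram} prove \eqref{eq:main} with $I(W)$ in place of $C(W)$. They compute $F''$, find its sign from a series expansion, and apply the chord bound and Jensen's inequality. (The convexity of $F$ appears earlier in \cite{wootters,agkn}.) A non-uniform input can then be handled by comparing increments of the increasing convex function $F$, as Anantharam, Bogdanov, Chakrabarti, Jayram and Nair \cite{abcjn} do for Boolean functions.

Our proof does without $F$. We subtract a multiple of $2\sqrt{p(1-p)}$ from $\Hb(p)$ and observe that the difference first falls and then rises on $[0,1/2]$. The multiple lets us place the turning point anywhere, and each bound in \eqref{eq:main} comes from one placement. The observation is a first-order form of the known convexity (Remark~\ref{rem:convex}), and we prove it in a few lines. What we add is the way it is used. For the upper bound, we put the turning point at the smaller of the input probability and the crossover probability of the extremal channel. This one choice does the work of both Jensen's inequality and the comparison of increments.

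Section~\ref{sec:notation} fixes the notation and records the identity. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and the upper bound.

\section{Notation}\label{sec:notation}

Throughout, $W$ is a memoryless channel with inputs $\{0,1\}$ and outputs $\{1,\dots,N\}$, and information is measured in bits. Write $p_n=W(n\mid0)$ and $q_n=W(n\mid1)$. For $p\in[0,1]$ and real $\lambda$, let
\[
\Hb(p)=-p\log_2p-(1-p)\log_2(1-p),\qquad
\Zb(p)=2\sqrt{p(1-p)},\qquad
G_\lambda=\Hb-\lambda\Zb .
\]
These functions are continuous on $[0,1]$ and symmetric about $1/2$. Both $\Hb$ and $\Zb$ equal $0$ at $0$ and $1$ at $1/2$.

If the input is $0$ with probability $\alpha$, the output $n$ has probability $r_n=\alpha p_n+(1-\alpha)q_n$. When $r_n>0$, the posterior probability of the input $0$ is $\pi_n=\alpha p_n/r_n$. We write $\mathrm{E}[f(\pi)]=\sum_{n:\,r_n>0}r_nf(\pi_n)$.

\begin{definition}[Capacity]
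$C(W)=\max_{\alpha\in[0,1]}I(W;\alpha)$, where $I(W;\alpha)=\Hb(\alpha)-\mathrm{E}[\Hb(\pi)]$ is the mutual information between input and output. The symmetric capacity is $I(W)=I(W;1/2)$.
\end{definition}

\begin{definition}[Bhattacharyya parameter]
$Z(W)=\sum_n\sqrt{p_nq_n}$. It lies in $[0,1]$ by the Cauchy--Schwarz inequality.
\end{definition}

As in \cite{kesal}, we have
\[
\mathrm{E}[\Zb(\pi)]=\sum_n2\sqrt{\alpha p_n\,(1-\alpha)q_n}=\Zb(\alpha)Z(W).
\]
Substituting $\Hb=G_\lambda+\lambda\Zb$ into the definition of $I(W;\alpha)$ therefore gives, for every $\lambda$,
\begin{equation}\label{eq:identity}
I(W;\alpha)=G_\lambda(\alpha)-\mathrm{E}[G_\lambda(\pi)]+\lambda\,\Zb(\alpha)\bigl(1-Z(W)\bigr).
\end{equation}

\section{The Lower Bound}\label{sec:lower}

The following lemma contains all the calculus needed for both bounds.

\begin{lemma}\label{lem:turn}
There is an increasing bijection $\rho:[0,1/2]\to[0,\log_2e]$ such that, for every $a\in[0,1/2]$, the function $G_{\rho(a)}$ decreases on $[0,a]$ and increases on $[a,1/2]$.
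\end{lemma}

\begin{proof}
For $0<p<1/2$, put $t=\frac12\ln\frac{1-p}{p}$, which decreases from $\infty$ to $0$ as $p$ grows. Then
\[
\Hb'(p)=2t\log_2e,\qquad
\Zb'(p)=\sqrt{\frac{1-p}{p}}-\sqrt{\frac{p}{1-p}}=2\sinh t>0 .
\]
Since $(\sinh t)/t=1+t^2/3!+\cdots$ increases from $1$ to $\infty$ with $t$, the ratio
\[
\rho(p)=\frac{\Hb'(p)}{\Zb'(p)}=\frac{t}{\sinh t}\,\log_2e
\]
increases strictly and continuously from $\rho(0):=0$ to $\rho(1/2):=\log_2e$. Hence $G_{\rho(a)}'(p)=\bigl(\rho(p)-\rho(a)\bigr)\Zb'(p)$ has the sign of $p-a$.
\end{proof}

\begin{theorem}\label{thm:lower}
Every binary-input discrete memoryless channel $W$ satisfies $C(W)\ge1-Z(W)$.
\end{theorem}

\begin{proof}
As $1<\log_2e$, Lemma~\ref{lem:turn} shows that $G_1$ first decreases and then increases on $[0,1/2]$. It vanishes at both ends, so $G_1\le0$ there, and on $[0,1]$ by symmetry. Now \eqref{eq:identity} with $\lambda=1$ and $\alpha=1/2$ gives
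\[
C(W)\ge I(W;1/2)=-\mathrm{E}[G_1(\pi)]+1-Z(W)\ge1-Z(W).\qedhere
\]
\end{proof}

\section{The Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Every binary-input discrete memoryless channel $W$ satisfies
\[
C(W)\le1-\Hb(\varepsilon),\qquad\text{where }\ \varepsilon=\frac{1-\sqrt{1-Z^2(W)}}{2}.
\]
\end{theorem}

\begin{proof}
Note that $\varepsilon\in[0,1/2]$ and $\Zb(\varepsilon)=Z(W)$. Fix $\alpha$. Exchanging the two inputs leaves $Z(W)$ unchanged, so we may assume $\alpha\le1/2$.

Let $a\le b$ be the numbers $\alpha$ and $\varepsilon$ in increasing order, and put $\lambda=\rho(a)\ge0$ and $G=G_\lambda$. By Lemma~\ref{lem:turn} and symmetry, $G(a)$ is the minimum of $G$ on $[0,1]$, and $G(b)\le G(1/2)$. Hence
\[
G(\alpha)+G(\varepsilon)=G(a)+G(b)\le\mathrm{E}[G(\pi)]+G(1/2).
\]
Inserting this and $\Zb(\alpha)\le1$ into \eqref{eq:identity}, we get
\[
I(W;\alpha)\le G(1/2)-G(\varepsilon)+\lambda\bigl(1-\Zb(\varepsilon)\bigr)=1-\Hb(\varepsilon).\qedhere
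\]
\end{proof}

This completes the proof of \eqref{eq:main}. The remarks below play no part in it.

\begin{remark}[Tightness]
Let $z\in[0,1]$. The erasure channel with erasure probability $z$ and the binary symmetric channel with crossover probability $(1-\sqrt{1-z^2})/2$ both have Bhattacharyya parameter $z$. They attain the lower and the upper bound, respectively.
\end{remark}

\begin{remark}[General outputs]
The output alphabet need not be finite. On any measurable output space, replace $p_n$ and $q_n$ by the densities of $W(\cdot\mid0)$ and $W(\cdot\mid1)$ with respect to their sum, and replace sums by integrals. Identity \eqref{eq:identity} still holds, and both proofs are unchanged.
\end{remark}

\begin{remark}[Relation to convexity]\label{rem:convex}
Since $\Hb=F\circ\Zb$, we have $\rho(p)=F'(\Zb(p))$ for $0<p<1/2$. So the monotonicity of $\rho$ expresses the convexity of $F$, and the minimality of $G_{\rho(a)}$ at $a$ is a tangent-line inequality for $F$. Any proof of Theorem~\ref{thm:upper} must establish at least this convexity. Indeed, take two binary symmetric channels with Bhattacharyya parameters $z_1$ and $z_2$, use them with probabilities $w$ and $1-w$, and reveal the choice to the receiver. For the resulting channel, Theorem~\ref{thm:upper} reads
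\[
F\bigl(wz_1+(1-w)z_2\bigr)\le wF(z_1)+(1-w)F(z_2).
\]
\end{remark}

\section{Conclusion}

Both bounds of \cite{kesal} follow from identity \eqref{eq:identity} and the fact that $(\sinh t)/t$ is increasing. The lower bound takes $\lambda=1$. The upper bound takes $\lambda=\rho(\min\{\alpha,\varepsilon\})$ for $\alpha\le1/2$, so non-uniform inputs need no separate analysis.

\begin{thebibliography}{9}

\bibitem{arikan}
E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.

\bibitem{fabregas}
A.~Guill\'en i F\`abregas, I.~Land, and A.~Martinez, ``Extremes of error exponents,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~4, pp.~2201--2207, 2013.

\bibitem{kesal}
M.~Kesal, ``Generalized bounds on the capacity of the binary-input channels,'' arXiv:1710.06908, 2017.

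\bibitem{lin}
J.~Lin, ``Divergence measures based on the Shannon entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~1, pp.~145--151, 1991.

\bibitem{shor}
P.~W. Shor, ``The adaptive classical capacity of a quantum channel, or information capacities of three symmetric pure states in three dimensions,'' arXiv:quant-ph/0206058, 2002.

\bibitem{jayram}
T.~S. Jayram and E.~Ar{\i}kan, ``A note on some inequalities used in channel polarization and polar coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~8, pp.~5767--5768, 2018; arXiv:1607.00355.

\bibitem{wootters}
W.~K. Wootters, ``Entanglement of formation of an arbitrary state of two qubits,'' \emph{Phys. Rev. Lett.}, vol.~80, pp.~2245--2248, 1998.

\bibitem{agkn}
V.~Anantharam, A.~A. Gohari, S.~Kamath, and C.~Nair, ``On hypercontractivity and the mutual information between Boolean functions,'' in \emph{Proc. 51st Allerton Conf. Communication, Control, and Computing}, 2013, pp.~13--19.

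\bibitem{abcjn}
V.~Anantharam, A.~Bogdanov, A.~Chakrabarti, T.~S. Jayram, and C.~Nair, ``A conjecture regarding optimality of the dictator function under Hellinger distance,'' in \emph{Information Theory and Applications Workshop}, 2017.

\end{thebibliography}

\end{document}
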